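# Convex multifacility location on trees with few levels in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of placing balls with centres $p_i$ and radii $r_i$ in a tree network so as to minimize a linear function of the radii, subject to constraints $d(p_i,p_j)\le \pm r_i\pm r_j+a$. Suppose that the data are polynomially bounded integers and that an optimum exists. We find an exact optimum deterministically in $H^{O(1)}N^{1+o(1)}$ time, where $N$ is the size of the input and $H$ is the number of distinct depths at which the rooted tree branches. The numbers of leaves, branch vertices and fixed facilities are unrestricted. For $H=N^{o(1)}$ and such data, this gives almost linear time for multifacility location with convex piecewise linear costs and distance constraints. The same holds for the optimal value of the tree-weighted multiflow problem with node capacities and edge costs, and for multifacility location on $K_{2,k}$ with $k$ part of the input. The main step is an optimality condition which allows a multicommodity flow problem to be solved by augmenting along cycles of one ordinary network.

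## 1. Introduction

In the classical multifacility location problem, some facilities are fixed in a metric space, and the others must be placed so as to minimize a nonnegative combination of their distances. On a tree the problem splits into minimum cut problems [20]. Chepoi [6] proved that the same is true on every median space, and asked for extensions to other spaces. The graphs on which the problem is polynomial were later determined by Karzanov [17] and Hirai [13].

The splitting into cuts is lost in three basic situations.

* *The costs are convex functions of the distances, or the distances are bounded.* On trees this model goes back to Dearing, Francis and Lowe [7]; see also [11]. It can be solved by linear or convex programming [10].
* *The facilities are regions rather than points.* Locating balls in a tree is dual to the multiflow problem with node capacities [12]; see [1] for the version with costs.
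* *The space is not median.* The simplest tractable examples are the graphs $K_{2,k}$, for which Karzanov [18] gave a combinatorial algorithm.

All three lead to multicommodity flows in which the number of commodities grows with the number of fixed facilities. A typical bound is $O(n\log(nAC))$ maximum flow computations, for the minimum cost multiflow problem on $n$ nodes with edge capacities at most $C$ and costs at most $A$ [14, Theorem 3.3]. There the tree is a star. Single-commodity flows can be computed in almost linear time [4, 2, 3]. However, directed two-commodity flow is already as hard as linear programming [8]. Chen and Ye [5] ask which undirected multicommodity problems are easier, and give fast algorithms for certain smooth objectives.

In this paper we treat the three situations as cases of one problem (P), whose variables are balls of a tree. For solvable instances with polynomially bounded integer data we obtain an exact algorithm of complexity $H^{O(1)}N^{1+o(1)}$, where $H$ counts the depths at which the tree branches. This is almost linear for subdivided stars, for unweighted trees of radius $N^{o(1)}$, and for trees of logarithmic height whose edge lengths depend only on the generation. We know of no published almost linear bound for (P), even on stars. For trees with many levels, such as caterpillars, our bound is only polynomial.

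Several ingredients are borrowed. The potential method and its data structure come from [4, 3]. Separating many terminals by the bits of their names is the device behind the isolating cuts of Li and Panigrahi [19], and changing two commodities at once goes back to Hu [16]. The order on balls is that of formal balls [9], and its discrete version is close to Hirai's twisted tree-grids [14]. The new part is Theorem 1. It says that prices which are consistent within a factor of two, separately for each of a small number of linear forms, already bound the duality gap.

Section 2 states the problem, and Section 3 collects properties of balls. Section 4 introduces a linear program with few commodities and proves the optimality condition. Section 5 expresses this condition by cycles. Section 6 contains the algorithm and its applications, and Section 7 lists open problems.

## 2. Problem formulation

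Let $T$ be a tree with positive integer edge lengths. We regard it as a network, so that facilities may lie inside edges, and denote its metric by $d$. Fix a root $o$, and call $h(p)=d(o,p)$ the *depth* of a point $p$. The *levels* of $T$ are $0$ and the depths of the vertices of degree at least three. Let $H$ be the number of distinct levels.

A *ball* is a pair $x=(p,r)$, where $p\in T$ and $r$ is a real number, possibly negative. Each facility $i$ is a ball $x_i=(p_i,r_i)$. The fixed facilities are centred at vertices and have integer radii. The new facilities are to be chosen so as to solve

$$
(P)\qquad \text{minimize } \sum_i c_ir_i\quad\text{subject to constraints}\quad d(p_i,p_j)\le \sigma r_i+\sigma' r_j+a .
$$

Each constraint has its own signs $\sigma,\sigma'\in\{1,-1\}$ and its own constant $a$. The case $i=j$ is allowed and gives bounds on the radii. Let $N$ be the total number of facilities, constraints and vertices of $T$. *Throughout, all data are integers of absolute value $N^{O(1)}$, and (P) is assumed to have an optimal solution.*

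Write $(p,r)\preceq(p',r')$ if $d(p,p')\le r'-r$, and put $(p,r)+a=(p,r+a)$. Consider the special case

$$
(P_\preceq)\qquad \text{minimize } F(x)=\sum_v c_vr_v\quad\text{subject to}\quad x_u\preceq x_v+a_e\quad(e=uv\in E),
$$

where $E$ is a set of directed edges.

**Lemma 1.** *Problem (P) reduces to an instance of $(P_\preceq)$ of size $O(N)$ on the same tree.*

**Proof.** We double the variables as in [15]. Replace facility $i$ by two facilities $i^{1}$ and $i^{-1}$, with costs $c_i$ and $-c_i$ and with intended values $(p_i,r_i)$ and $(p_i,-r_i)$. Replace each constraint by

$$x_{i^{-\sigma}}\preceq x_{j^{\sigma'}}+a,\qquad x_{j^{-\sigma'}}\preceq x_{i^{\sigma}}+a .$$

A solution of (P) gives a solution of this system with twice the cost. Conversely, let $p_i$ be the midpoint of the centres of $i^{1}$ and $i^{-1}$, and let $r_i$ be half the difference of their radii. In a tree, the distance between the midpoints of two segments is at most the average of the distances between corresponding ends [7]. Averaging the two displayed constraints therefore gives the original one, and the cost is halved. □

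## 3. Balls of a tree

We first enlarge $T$. List the levels in increasing order, repeating each $\lceil\log_2N\rceil+1$ times. This gives numbers $0=h_1\le\dots\le h_L$ with $L=O(H\log N)$. For every word $q\in\{0,1\}^L$ take an infinite ray starting at the root. If two words $q,q'$ first differ in position $j$, glue their rays down to the depth $h_{qq'}=h_j$. Denote the resulting tree by $S$. It is never constructed explicitly.

To embed $T$ in $S$, give each leaf the word which records, for every level, the index of the child taken on the way to this leaf. The index is zero where no branching occurs. This identifies $T$ with a subtree of $S$. The projection onto $T$ does not increase distances, so it suffices to solve $(P_\preceq)$ in $S$.

Let $[q,q']$ be the line joining the ends of two distinct rays. Every point of $S$ lies on such a line. If $\bar p$ is the point of the ray $q$ nearest to $p$, put $b_q(p)=2h(\bar p)-h(p)$. This function grows at unit speed as $p$ moves towards the end of $q$. Hence

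$$b_q(p)+b_{q'}(p)=2h_{qq'}-2d(p,[q,q']),\tag{1}$$

$$d(p,p')=\max\{b_q(p)-b_q(p'),\ b_{q'}(p)-b_{q'}(p')\}\quad\text{if } p\in[q,q'].\tag{2}$$

For a ball $x=(p,r)$ put
$$x(q)=r+b_q(p),\qquad \bar x(q)=r-b_q(p).$$
Both are monotone with respect to $\preceq$. By (2), $x\preceq x'$ holds if and only if $x(q)\le x'(q)$ for all $q$.

We also write $x=(q,z^+,z^-)$, where $q$ is a ray through $p$ and $z^\pm=r\pm h(p)$. For $\theta\in[0,1)$ let
$$x^\theta=(q,\lfloor z^++\theta\rfloor,\lfloor z^-+\theta\rfloor).$$

**Lemma 2.** *We have $x^\theta(q')=\lfloor x(q')+\theta\rfloor$ for every ray $q'$, and the mean radius of $x^\theta$ over $\theta$ is $r$. Consequently the optimal value $F^*$ of $(P_\preceq)$ is a multiple of $1/2$.*

**Proof.** The first two assertions follow from $x(q)=z^+$, from $x(q')=\min\{z^+,z^-+2h_{qq'}\}$ for $q'\ne q$, and from $2r=z^++z^-$. Thus rounding preserves the constraints and the fixed facilities. The roundings of an optimal solution have mean cost $F^*$, so one of them is optimal. □

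A *half* is the set $A$ of words with a prescribed bit in a position $j$. We put $h_A=h_j$ and denote the complementary half by $\bar A$.

Suppose that an arbitrary real number $\alpha(A)$ is given for every half. We turn these numbers into a ball. Let $\alpha_j^+\ge\alpha_j^-$ be the two values in position $j$, and let $q^*$ be a word choosing the larger value in every position. Put

$$
\omega_j=\min_{i\le j}\alpha_i^+,\qquad
z^-=\max_j\big(\min\{\alpha_j^-,\omega_j\}-2h_j\big),\qquad
z^+=\min_j\max\{\alpha_j^+,\ z^-+2h_j\}.
\tag{3}
$$

Then $z^+\ge z^-$, and we define $R(\alpha)=(q^*,z^+,z^-)$. Its centre has depth $h=(z^+-z^-)/2$. From (3) we get

$$h_j<h\quad\Longrightarrow\quad \alpha_j^+\ge\omega_j\ge z^+.\tag{4}$$

**Lemma 3.** (a) *$R(\alpha+a)=R(\alpha)+a$ for a constant $a$, and $\alpha\le\tilde\alpha$ implies $R(\alpha)\preceq R(\tilde\alpha)$.*

(b) *For $x=R(\alpha)$ and every ray $q$, with $A$ ranging over halves,*
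$$x(q)\ge\min_{A\ni q}\alpha(A),\qquad \bar x(q)\le\max_{A\not\ni q}\,(\alpha(A)-2h_A).$$

**Proof.** (a) The first assertion is clear. Mark the quantities belonging to $\tilde\alpha$ by a tilde. By (3), $z^\pm\le\tilde z^\pm$, that is, $|h-\tilde h|\le\tilde r-r$. This suffices if the two centres lie on a common ray.

Otherwise $q^*$ and $\tilde q^*$ first differ in a position $j$ with $h_j<\min\{h,\tilde h\}$. By (4), $\tilde\alpha_j^-\ge\alpha_j^+\ge z^+$ and $\tilde\omega_j\ge z^+$. Hence $\tilde z^-\ge z^+-2h_j$. The distance between the centres is
$$h+\tilde h-2h_j=\tilde r-r+(z^+-\tilde z^--2h_j)\le\tilde r-r .$$

(b) Denote the two right-hand sides by $m$ and $m'$. Then $z^+\ge m$, all $\omega_j\ge m$, and $z^-\le m'$. If the centre lies on $q$, then $x(q)=z^+$ and $\bar x(q)=z^-$, and we are done. Otherwise $q$ first differs from $q^*$ in a position $j$ with $h_j<h$. Then
$$x(q)=z^-+2h_j\ge\min\{\alpha_j^-,\omega_j\}\ge m,\qquad \bar x(q)=z^+-2h_j\le\alpha_j^+-2h_j\le m'.\qquad\square$$

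## 4. Problem reduction and optimality conditions

### 4.1. A linear program with few commodities

An *anchor* $(v,q,\sigma,l)$ is a constraint $\sigma r_v+b_q(p_v)\ge l$ with $\sigma=\pm1$. By (2), a constraint between a new and a fixed facility is equivalent to two anchors. We therefore assume that the edges of $E$ join distinct new facilities and that all other constraints are anchors. In this section the constants $a_e$ and $l$ may be real.

A *quarter* is the intersection of two halves with different positions. A *class* is a half or a quarter. A *literal* is a symbol $A$ or $-A$, where $A$ is a class. Introduce variables $r_v$ and $X_v(A)$, and put $X_v(-A)=-X_v(A)$. The program (LP) minimizes $\sum c_vr_v$ subject to

$$
\begin{aligned}
&r_v+X_v(\lambda)-r_u-X_u(\lambda)\ge-a_e &&\text{for each edge } e=uv \text{ and literal }\lambda,\\
&\sigma r_v+X_v(A)\ge l &&\text{for each anchor }(v,q,\sigma,l)\text{ and class }A\ni q,\\
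&X_v(A)-X_v(A')\ge0 &&\text{for each half }A\text{ and quarter }A'\subset A,\\
&-X_v(\bar A)-X_v(A)\ge-2h_A &&\text{for each pair of halves }\{A,\bar A\}.
\end{aligned}
$$

Any feasible location satisfies these inequalities with $X_v(A)=\max_{q\in A}b_q(p_v)$.

An inequality $k$ of the last two kinds has the form $X_v(\nu)-X_v(\lambda)\ge\delta_k$ in two ways, since $(\lambda,\nu)$ may be replaced by $(-\nu,-\lambda)$. We call $\lambda\to\nu$ and $-\nu\to-\lambda$ the two *links* of $k$.

Write the $i$th inequality of (LP) as $\varphi_i\ge\beta_i$. A vector $\xi\ge0$ is *dual feasible* if $\sum\xi_i\varphi_i=\sum c_vr_v$ identically. Its value is $\operatorname{val}(\xi)=\sum\xi_i\beta_i$. This is a lower bound on the cost of every feasible location.

Now give each inequality a *price* $y_i>0$. We also write $y_e(\lambda)$ and $y_v(k)$ for the prices at edges and at facilities. Let $f\asymp y$ mean $y/2\le f\le2y$. The prices are *balanced* if there are numbers $\alpha_v(\lambda)$ and $\gamma_v(k)$ with the following properties.

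(B1) $\alpha_v(\lambda)-\alpha_u(\lambda)+a_e\asymp y_e(\lambda)$ for each edge $e=uv$ and literal $\lambda$.

(B2) $\sigma\alpha_v(\sigma A)-l\asymp y_i$ for each anchor inequality $i$.

(B3) $\alpha_v(\nu)-\alpha_v(\lambda)-\delta_k\asymp y_v(k)$ and $\gamma_v(k)\asymp y_v(k)$ for each link $\lambda\to\nu$ of $k$.

(B4) $\tfrac12y_e(\nu)-2y_e(\lambda)\le\gamma_v(k)-\gamma_u(k)\le2y_e(\nu)-\tfrac12y_e(\lambda)$ for each such link and each edge $e=uv$.

We call $\gamma_v(k)$ the *gap* of either link of $k$. The number $\alpha_v(\lambda)$ imitates $r_v+X_v(\lambda)$. However, $\alpha_v(\lambda)+\alpha_v(-\lambda)$ may depend on $\lambda$, so these numbers need not come from a solution of (LP).

### 4.2. Optimality conditions

Fix balanced prices and a dual feasible $\xi$. Put $x_v=R(\alpha_v)=(p_v,r_v)$, where only the values of $\alpha_v$ on halves are used.

This location is feasible. The edge constraints follow from (B1) and Lemma 3(a). The anchors with $\sigma=1$ follow from (B2) and Lemma 3(b). For $\sigma=-1$, note that $\alpha_v(\bar A)-2h_A\le\alpha_v(-A)$ by (B3). Lemma 3(b) then gives
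$$\bar x_v(q)\le\max_{A\ni q}\alpha_v(-A),\tag{5}$$
where $A$ ranges over halves, and (B2) applies again.

Put $Y_e=\max_\lambda y_e(\lambda)$. Comparing (B4) for the two links of one inequality shows that $y_e(\lambda)+y_e(-\lambda)$ and $y_e(\nu)+y_e(-\nu)$ differ by a factor of at most $4$. Any two classes are connected, up to signs, by at most four links. Hence
$$Y_e\le256\,\big(y_e(A)+y_e(-A)\big)\quad\text{for every class }A.\tag{6}$$

*Routes.* The dual equation of $X_v(A)$ expresses the conservation of a commodity $A$ at $v$. The amount $\xi_e(A)$ moves forwards along $e$, and the amount $\xi_e(-A)$ moves backwards. Anchors produce commodities. The third kind of inequality converts a quarter into a half, and the fourth consumes two complementary halves. By flow decomposition, $\xi$ is a nonnegative combination of *routes* of two types.

* A *closed route* carries one class around a closed walk.
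* An *open route* joins two anchors $(v_0,s,\sigma_0,l_0)$ and $(v_1,t,\sigma_1,l_1)$. A half $K\ni s$ comes from the first, the half $\bar K\ni t$ comes from the second, and they meet. Either of them may have started as a quarter.

The *price* $D$ of a route is the sum of the prices of its inequalities. Its *slack* is the sum of their slacks $\varphi_i-\beta_i$ at the location $x$. The variables $X$ cancel in this sum. Thus the slack is
$$\sum_e\ell_e\qquad\text{or}\qquad(\sigma_0r_{v_0}-l_0)+\sum_e\ell_e+(\sigma_1r_{v_1}-l_1)+2h_K,\tag{7}$$
respectively, where $\ell_e=r_v-r_u+a_e$ for $e=uv$. We will show that the slack is at most $L^{O(1)}D$.

Traverse the route continuously, spending one unit of time on each edge. An open route is traversed from $v_0$ to $v_1$. Inside $e=uv$, interpolate $\alpha$ linearly between $\alpha_u-a_e$ and $\alpha_v$, interpolate the gaps linearly, and put $x=R(\alpha)=(p,r)$. At a facility, all coordinates of $\alpha$ may jump by a common constant, but their differences are continuous. By (B3), the quantity $\alpha(\nu)-\alpha(\lambda)-\delta_k$ is always within a factor of $4$ of the gap of $\lambda\to\nu$.

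Put $y(\lambda)=y_e(\lambda)$ while $e$ is traversed forwards, and $y(\lambda)=y_e(-\lambda)$ while it is traversed backwards. In both cases put $Y=Y_e$. By (B4), applied to the other link on backward edges, the gap $\gamma$ of every link $\lambda\to\nu$ satisfies
$$\tfrac12y(\nu)-2y(\lambda)\le\dot\gamma\le2y(\nu)-\tfrac12y(\lambda).\tag{8}$$
Below, integrals are taken over time and the constants in $O(D)$ are absolute.

**Lemma 4.** *The following hold on an open route.*

(a) *$\int y(K)$ and $\int y(-\bar K)$ are $O(D)$.*

(b) *$\sigma_0\alpha_{v_0}(\sigma_0K)-l_0$ and $\sigma_1\alpha_{v_1}(\sigma_1\bar K)-l_1$ are $O(D)$.*

(c) *The gap of $K\to-\bar K$ is always $O(D)$. So are the gaps of $A\cap K\to K$ for halves $A\ni s$, and of $A\cap\bar K\to\bar K$ for halves $A\ni t$, whenever these intersections are quarters.*

**Proof.** Gaps are nonnegative, so integrating (8) gives two rules for a link $\lambda\to\nu$ and a time interval.

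1. If $\int y(\lambda)$ and the final gap are $O(D)$, then so are $\int y(\nu)$ and all gaps on the interval.
2. If $\int y(\nu)$ and the initial gap are $O(D)$, then so are all gaps on the interval.

If the route starts with a quarter $K_0$, apply rule 1 to $K_0\to K$ up to the moment of conversion. In either case $\int y(K)=O(D)$ up to the meeting point, and (b) holds at $v_0$ by (B2) and (B3). Next apply rule 1 to $K\to-\bar K$ up to the meeting point. Reversing the route exchanges $y(\lambda)$ with $y(-\lambda)$ and treats the other part. This proves (a), (b) and the first assertion of (c).

The class $A\cap K$ contains $s$, so $\sigma_0\alpha_{v_0}(\sigma_0(A\cap K))\ge l_0$ by (B2). Together with (b), this shows that the gap of $A\cap K\to K$ is $O(D)$ at $v_0$. Now apply rule 2 to the whole route. The case of $t$ is symmetric. □

A *chain* is a sequence of literals $K=\lambda_0,\lambda_1,\dots,\lambda_j$, with $j\le4$, in which consecutive literals form a link in one of the two directions.

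**Lemma 5.** *Fix a chain and a constant $C$. Let $\Omega$ be the set of times at which all gaps of the chain are at most $CD$. Then $\int_\Omega y(\lambda_j)=O(D)$, with a constant depending only on $C$.*

**Proof.** Let $\gamma_i$ be the $i$th gap. By (8),
$$|\dot\gamma_i|\le2y(\lambda_{i-1})+2y(\lambda_i),\qquad y(\lambda_i)\le4y(\lambda_{i-1})\pm2\dot\gamma_i,$$
where the sign depends only on the direction of the link. Put
$$\chi_i=\exp\big(-(\gamma_1+\dots+\gamma_i)/D\big),\qquad I_i=\int\chi_i\,y(\lambda_i).$$
Since $0<\chi_i\le1$, the integral of $\chi_i(\dot\gamma_1+\dots+\dot\gamma_i)=-D\dot\chi_i$ has absolute value at most $D$. Also $\chi_i\le\chi_m$ for $m\le i$. Hence
$$I_i\le4I_{i-1}+2\Big|\int\chi_i\dot\gamma_i\Big|\le4I_{i-1}+2D+4\sum_{m=1}^{i-1}(I_{m-1}+I_m).$$
Lemma 4(a) gives $I_0=O(D)$, and so $I_j=O(D)$. Finally, $\chi_j\ge e^{-4C}$ on $\Omega$. □

**Lemma 6.** *The slack of every route is at most $L^{O(1)}D$.*

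**Proof.** By (B1) and Lemma 3(a), the quantities $r$, $x(q)$ and $\bar x(q)$ change at a rate of at most $2Y$ inside an edge.

Consider first a closed route carrying $A$. Here $\int y(A)=D$. On both forward and backward edges, the derivative of $\alpha(-A)-\alpha(A)$ is at least $\frac12y(-A)-2y(A)$. Therefore $\int y(-A)\le4D$. By (6), $\sum\ell_e\le2\int Y=O(D)$.

Now consider an open route.

*Step 1: the centre stays near the line $[s,t]$.* Lemma 3(b), inequality (5) and Lemma 4(c) give, at all times,
$$x(s)\ge\alpha(K)-O(D),\qquad \bar x(t)\le\alpha(-\bar K)+O(D)=\alpha(K)-2h_K+O(D).$$
On the other hand, $x(s)-\bar x(t)=2h_{st}-2d(p,[s,t])$ by (1), and $h_{st}\le h_K$. Hence these estimates are tight up to $O(D)$. The same holds with $s$ and $t$ exchanged. We obtain

$$d(p,[s,t])=O(D),\qquad h_K-h_{st}=O(D),\tag{9}$$

and, with errors $O(D)$,

$$x(s)\approx\alpha(K),\quad \bar x(s)\approx\alpha(-K),\quad x(t)\approx\alpha(\bar K),\quad \bar x(t)\approx\alpha(-\bar K).\tag{10}$$

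Let $\Delta_e$ be the change of $b_s(p)$ during the traversal of $e$. The slack (7) equals
$$
\big[\sigma_0r+b_s(p)-l_0\big]_{v_0}+\big[\sigma_1r+b_t(p)-l_1\big]_{v_1}+\big[2h_K-b_s(p)-b_t(p)\big]_{v_1}+\sum_e(\ell_e+\Delta_e).
$$
The three brackets are $O(D)$ by (1), (9), (10) and Lemma 4(b). The term $\ell_e+\Delta_e$ is the increase, from the tail of $e$ to its head, of $x(s)$ on a forward edge and of $\bar x(s)$ on a backward edge. Let $\rho$ be the absolute rate of change of this quantity. It remains to bound $\int\rho$.

*Step 2: the centre is near a level.* Let $W$ be the set of times at which $|h(p)-h_j|\le C_1D$ for some $j$. Here $C_1$ is a constant which is large compared with those in (9) and (10).

Put $\zeta=\alpha(\bar K)-\alpha(K)$. By (9) and (10), $\zeta=\pm2(h(p)-h_{st})+O(D)$. So on $W$ the value of $\zeta$ lies in one of $2L$ intervals of length $O(D)$. By (B1) and (6), on both kinds of edges,
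$$\dot\zeta\ge Y/512-3y(K)-3y(-\bar K).$$
The integral of $\dot\zeta$ over the times at which $\zeta$ lies in an interval is at most the length of that interval. With Lemma 4(a) this yields $\int_W\rho\le2\int_WY=O(LD)$.

*Step 3: the centre is far from all levels.* Outside $W$ the centre lies on $[s,t]$, because otherwise its projection on this line would be a branch point at distance $O(D)$. By (9), its depth $h$ exceeds $h_K$.

Suppose that the centre lies on the ray $s$. Then $x(s)=z^+$ and $\bar x(s)=z^-$. Moreover, $q^*$ agrees with $s$ in all positions $j$ with $h_j<h$. We determine which values of $\alpha$ are selected in (3).

Since $h$ is not a level, $z^+=\alpha_j^+$ for a position with $h_j<h$. Thus $z^+=\alpha(A)$ for a half $A\ni s$. By (10) and Lemma 4(c), both $\alpha(A)$ and $\alpha(A\cap K)$ equal $\alpha(K)+O(D)$. Hence all gaps of the chain
$$K,\quad A\cap K,\quad A$$
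are $O(D)$. Here and below, repeated literals are omitted.

Next let $j$ attain the maximum defining $z^-$. If $h_j>h$, then $\omega_j\le\alpha(K)=z^++O(D)$. This gives $h_j\le h+O(D)$, which is impossible outside $W$. So $h_j<h$, and $\omega_j>z^-+2h_j$ by (4). Consequently $z^-=\alpha(\bar B)-2h_B$ for a half $B\ni s$. By (B3), Lemma 4(c) and (10),
$$z^-\le\alpha(-B)\le\alpha(-(B\cap K))=\alpha(-K)+O(D)=z^-+O(D).$$
Hence all gaps of the chain
$$K,\quad B\cap K,\quad B,\quad-\bar B$$
are $O(D)$.

All functions involved are piecewise linear. At almost every time under consideration, (B1) therefore gives $\rho\le2y(A)$ on a forward edge and $\rho\le2y(-\bar B)$ on a backward edge.

Suppose now that the centre lies on the ray $t$. Then $x(s)=z^-+2h_{st}$ and $\bar x(s)=z^+-2h_{st}$. The same argument gives $z^+=\alpha(A)$ and $z^-=\alpha(\bar B)-2h_B$ with halves $A,B\ni t$, and sequences of links with gaps $O(D)$ from $\bar K$ to $A$ and to $-\bar B$. Negate these sequences and prefix the link $K\to-\bar K$. This produces chains ending in $-A$ and in $\bar B$. Now $\rho\le2y(\bar B)$ on a forward edge and $\rho\le2y(-A)$ on a backward edge.

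Thus, almost everywhere outside $W$, we have $\rho\le2y(\lambda)$ for the last literal $\lambda$ of a chain whose gaps are $O(D)$. There are $L^{O(1)}$ chains, and Lemma 5 completes the proof. □

**Theorem 1.** *If the prices $y$ are balanced, then $x_v=R(\alpha_v)$ is a feasible location, and every dual feasible $\xi$ satisfies*
$$F(x)-\operatorname{val}(\xi)\le C_L\sum_i\xi_iy_i,\qquad\text{where } C_L=L^{O(1)}.$$

**Proof.** Feasibility was shown above. The left-hand side is the weighted sum of the slacks of the routes, and $\sum\xi_iy_i$ is the weighted sum of their prices. Apply Lemma 6. □

**Remark 1.** The bound contains no term proportional to the lengths of the routes. This is why a constant-factor condition on the prices can lead to an exact optimum.

## 5. Towards an algorithm

We construct a network $\mathcal N$ whose nodes carry linear forms. Each arc is labelled by an inequality $i$, and the form at its head minus the form at its tail equals $\varphi_i$.

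There are a node $0$ with the zero form, nodes $(v,\lambda)$ with the forms $r_v+X_v(\lambda)$, and nodes $(v,k)$ whose forms are the left-hand sides of the inequalities $k$ at $v$. The arcs are as follows.

1. For each edge $e=uv$ and literal $\lambda$, there is an arc from $(u,\lambda)$ to $(v,\lambda)$, labelled $(e,\lambda)$.
2. Each anchor inequality labels an arc from $0$ to $(v,A)$ if $\sigma=1$, and an arc from $(v,-A)$ to $0$ if $\sigma=-1$.
3. Each inequality $k$ at $v$ labels an arc from $0$ to $(v,k)$, and an arc from $(v,\lambda)$ to $(v,\nu)$ for each of its links $\lambda\to\nu$.
4. For each edge $e=uv$ and each link $\lambda\to\nu$ of $k$ there is an additional node. It is entered by an arc from $(u,k)$ labelled $(e,\nu)$, and by an arc from $(v,k)$ labelled $(e,\lambda)$. Both arcs assign the same form to this node.

The network has $L^{O(1)}N$ arcs, and each label is used at most $J=L^{O(1)}$ times.

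A circulation $\Delta$ in $\mathcal N$ may take values of both signs. To *augment* $\xi$ by $\Delta$, add to each $\xi_i$ the values of $\Delta$ on the arcs labelled $i$. The forms at the nodes cancel, so the dual equations are preserved. Give an arc labelled $i$ the *length* $y_i$ and the *gain* $\beta_i+y_i$. The length of $\Delta$ is $\sum y_i|\Delta|$ and its gain is $\sum(\beta_i+y_i)\Delta$, both sums being over arcs.

**Lemma 7.** *If the gain of every circulation is at most a quarter of its length, then the prices are balanced.*

**Proof.** Give each arc the weight $\beta_i+5y_i/4$ and its reverse the weight $-\beta_i-3y_i/4$. By hypothesis there is no negative cycle. So there is a potential $\pi$ with $\pi(0)=0$ whose increase along each arc labelled $i$ is within $y_i/4$ of $\beta_i+y_i$. Put
$$\alpha_v(\lambda)=\pi(v,\lambda),\qquad \gamma_v(k)=\pi(v,k)-\delta_k .$$
The four kinds of arcs give (B1)–(B4), respectively. □

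**Remark 2.** The tolerance $y_i/2$ would suffice in this proof. If all prices lie between $N^{-O(1)}$ and $N^{O(1)}$, we can therefore round the weights up to a grid of polynomial size. The potential is then found by one shortest path computation with integer weights. This takes almost linear deterministic time [2].

To find augmentations we use the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg.

**Lemma 8** ([3, Section 3]). *There are $\eta=m^{-o(1)}$ and a deterministic data structure with the following properties. It maintains a flow in a graph with $m$ arcs, whose gains, lengths and inverse lengths are polynomially bounded. The flow on an arc can be read, and its length and gain can be updated. For inverse-polynomially bounded parameters $\Gamma,\tau>0$, each call does one of two things:*

* *it certifies that the gain of every circulation is at most a quarter of its length; or*
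* *it adds to the flow a circulation of gain $\Gamma$ and length at most $\Gamma/\eta$.*

*An arc is reported when its length times the change of its flow, since its last report or update, exceeds $\tau$. There are $O(\Gamma/(\eta\tau))$ reports per call on average. Initialization takes $m^{1+o(1)}$ time, and each operation or report takes $m^{o(1)}$ amortized time.*

## 6. Algorithms

### 6.1. The general problem

**Theorem 2.** *Let (P) be an instance of size $N$ on a rooted tree with $H$ levels. Suppose that its data are integers of absolute value $N^{O(1)}$ and that it has an optimal solution. Then an optimal solution can be found deterministically in $H^{O(1)}N^{1+o(1)}$ time.*

**Proof.** By Lemma 1 it is enough to solve $(P_\preceq)$. Below, "polynomial" means $N^{O(1)}$.

*Preparation.* Once the centres are fixed at optimal positions in $T$, the radii solve a linear program with difference constraints. So some optimal solution has polynomial radii. For each facility $v$ and class $A$, choose $q\in A$ and add the anchors $(v,q,1,-U)$ and $(v,q,-1,-U)$. Here $U$ is polynomial and so large that this optimal solution satisfies the new anchors with slack at least $1$. Relax every original constraint by $\varepsilon$, a small inverse polynomial chosen below. Let $M=L^{O(1)}N$ be the number of inequalities in the resulting program (LP).

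Take the point of (LP) given by our optimal solution. Subtract $\varepsilon/3$ from $X_v(A)$ for halves and $2\varepsilon/3$ for quarters. All slacks become at least $\varepsilon/3$. Hence every dual feasible $\xi$ satisfies
$$F^*-\operatorname{val}(\xi)\ge\frac\varepsilon3\sum_i\xi_i.\tag{11}$$

To obtain an initial $\xi$, let $Z$ be a large polynomial. Give the conversions the value $Z$ and the meetings the value $Z^2$. For each $v$ and $A$, reserve two inequalities for $A$ coming from the added anchors, one of each sign. Give all other inequalities the value $1$. The equation of $X_v(A)$ prescribes the sum of the two reserved values, and this sum is at least $Z$. The equation of $r_v$ is then met by choosing their difference for one class and making them equal for the others. All entries are polynomial and at least $1$.

*The algorithm.* For $\mu>0$ and an inverse polynomial $\xi_0\le1$ chosen below, put
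$$\Phi(\xi)=-\frac{\operatorname{val}(\xi)}{\mu}+\sum_i\Big(\frac{\xi_0}{\xi_i}-\log\xi_i\Big),\qquad y_i(\xi)=\mu\Big(\frac1{\xi_i}+\frac{\xi_0}{\xi_i^2}\Big).$$
Then $\partial\Phi/\partial\xi_i=-(\beta_i+y_i)/\mu$. Start with a polynomial $\mu\ge\max\{1,F^*-\operatorname{val}(\xi)\}$, and proceed in phases.

1. Store a copy $\tilde\xi$ of $\xi$. Initialize the structure of Lemma 8 on $\mathcal N$ with the prices $y(\tilde\xi)$, dividing all lengths and gains by $\mu$. Use $\Gamma=\eta^2/1000$ and $\tau=\eta/(200J)$.
2. Call the structure, augmenting $\xi$ implicitly, until it returns a certificate. Whenever an arc labelled $i$ is reported, recompute $\xi_i$, set $\tilde\xi_i=\xi_i$, and update all arcs labelled $i$.
3. If $\mu>1/(16C_LM)$, halve $\mu$ and return to step 1.
4. Compute $\alpha$ as in Remark 2, and put $x_v=R(\alpha_v)$.

*One augmentation.* An arc labelled $i$ has scaled length at least $1/\tilde\xi_i$. So before and during each augmentation,
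$$|\xi_i/\tilde\xi_i-1|\le J\tau+\Gamma/\eta\le\eta/100.$$
In particular $\xi$ stays positive, and the true prices differ from the stored ones by a relative error below $\eta/10$. The augmentation has gain $\Gamma$ and length at most $\Gamma/\eta$. It therefore decreases $\Phi$ by at least $\Gamma/2$.

*The end of a phase.* By Lemma 7 the stored prices are balanced. The added anchors give $\alpha_v(A)\ge-U$ and $\alpha_v(-A)\le U$ for all classes. With (B3), this implies $|\alpha_v(\lambda)|\le U+2h_L$ for all literals. By (B1)–(B3), all prices are then bounded by a polynomial which does not depend on $\xi_0$.

Since $\tilde\xi_i\ge\mu/y_i$, we can choose $\xi_0$ so that $\tilde\xi_i\ge2\xi_0$ at the end of every phase. Then $\sum\xi_iy_i\le2\mu M$. Theorem 1 gives a location $x$, feasible for the relaxed constraints, with
$$F(x)-\operatorname{val}(\xi)\le2C_L\mu M.\tag{12}$$

*The number of augmentations.* The radii of this location are polynomial. So by (11) and (12), each phase starts with polynomial $\xi_i$ and $1/\xi_i$. Since $\Phi$ decreases, (11) and the terms $\xi_0/\xi_i$ keep them polynomial throughout the phase.

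The value of a dual feasible vector never exceeds $F(x)$. Hence, by (12) for the preceding phase or by the initial choice of $\mu$, the first term of $\Phi$ decreases by at most $4C_LM$ in a phase. The second term decreases by $O(M\log N)$. Each of the $O(\log N)$ phases thus has $L^{O(1)}N^{1+o(1)}$ calls, with $L^{O(1)}$ updates per call on average. Lemma 8 gives the required running time for steps 1–4.

*Rounding.* The final location satisfies the constraints relaxed by $\varepsilon$, and $F(x)\le F^*+1/8$. Call $\theta$ *good* if, for every new or fixed facility, both numbers $z^\pm+\theta$ are farther than $\varepsilon$ from all integers. By Lemma 2, for good $\theta$ the location $x^\theta$ satisfies the original constraints.

The remaining values of $\theta$ have measure $O(N\varepsilon)$. The cost $F(x^\theta)$ has mean $F(x)$ and differs from it by at most $\sum|c_v|$. For small enough $\varepsilon$, some good $\theta$ therefore has $F(x^\theta)<F^*+1/2$. Both costs are multiples of $1/2$, so this $x^\theta$ is optimal. We find it by sorting the $O(N)$ values of $\theta$ at which a rounded ball changes.

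Finally, project the centres onto $T$ and take the midpoints required by Lemma 1. This takes $L^{O(1)}$ time per facility. Since $L=O(H\log N)$, the theorem follows. □

### 6.2. Applications

**Theorem 3.** *Suppose that all data are polynomially bounded integers.*

(a) *Consider the location of points on a tree with $H$ levels, minimizing $\sum g_{ij}(d(p_i,p_j))$. The functions $g_{ij}$ are nondecreasing, convex and piecewise linear, with integer slopes and breakpoints. Upper bounds on the distances are allowed, provided that they can be satisfied. An optimum can be found in $H^{O(1)}N^{1+o(1)}$ time, where $N$ includes the number of linear pieces.*

(b) *The classical multifacility location problem on the vertices of $K_{2,k}$ can be solved in $N^{1+o(1)}$ time, with $k$ part of the input.*

(c) *Let an undirected graph have nonnegative edge costs $a$ and pairwise nonadjacent terminals, each assigned to a vertex of a tree with $H$ levels. Let every other node $v$ have a capacity $c_v\ge0$. A unit of flow on a path $Q$ between terminals $s$ and $t$ earns $d(s,t)-a(Q)$. The maximum profit of a fractional multiflow, and an optimal dual solution, can be found in $H^{O(1)}N^{1+o(1)}$ time.*

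**Proof.** (a) Force the radii of the facilities to be zero. Distance bounds are then constraints of (P). Up to a constant, $g_{ij}$ is a sum of terms $w\max\{0,d-a\}$ with $w,a\ge0$. For each term add a ball $(p,r)$ of cost $2wr$, subject to
$$r\ge0,\qquad d(p_i,p)\le r_i+r+a,\qquad d(p_j,p)\le r_j+r .$$
The least possible value of $2r$ is $\max\{0,d(p_i,p_j)-a\}$. Apply Theorem 2.

(b) Let $T$ be the star with centre $o$ and $k$ unit edges, so that $H=1$. Give the balls the metric $\max\{d(p,p'),|r-r'|\}$. The balls $(o,0)$ and $(o,2)$, together with the balls of radius $1$ at the leaves, form an isometric copy of $K_{2,k}$.

The distance between $x_i$ and $x_j$ is the minimum of $2r-r_i-r_j$ over all balls $(p,r)\succeq x_i,x_j$. Add such a ball for each interacting pair, and confine all balls between $(o,0)$ and $(o,2)$. We obtain a relaxation of the form $(P_\preceq)$, which we solve by Theorem 2.

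Now replace every $z^\pm$ by $2\lfloor z^\pm/2+\theta\rfloor$. All $h_j$ and $a_e$ are zero, so the proof of Lemma 2 shows that this preserves the constraints, the fixed facilities and the mean cost. Hence almost every $\theta$ gives an optimum, and by right continuity so does $\theta=0$. The resulting pairs $(z^+,z^-)$ are $(0,0)$, $(2,0)$ and $(2,2)$, which represent vertices of $K_{2,k}$.

(c) We use the duality of [12]. The dual linear program minimizes $\sum2c_vr_v$ over $r\ge0$, with $r=0$ at the terminals. It requires every path between terminals $s,t$ to have length at least $d(s,t)$, where an edge $uv$ has length $r_u+r_v+a_{uv}$. By the separation conditions for trees [11], this holds exactly when the nonterminal nodes can be placed in $T$ so that $d(p_u,p_v)\le r_u+r_v+a_{uv}$ for all edges. This is an instance of (P). □

## 7. Conclusions and open problems

We have solved the ball location problem (P) exactly in $H^{O(1)}N^{1+o(1)}$ time, for solvable instances with polynomially bounded integer data. On a median space, optimality can be tested one cut at a time [6]. Here the commodities do not separate, but Theorem 1 shows that it is still enough to test one linear form at a time, and only within a constant factor.

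Three questions remain open.

1. Can the dependence on $H$ be removed? Our classes combine branch vertices of equal depth, and we do not know how to combine vertices of different depths. Caterpillars are the first case to consider.
2. Theorem 3(c) gives the optimal value and a dual solution, but not an exactly optimal multiflow. Can one be found in the same time?
3. The classical problem is polynomial on every orientable modular graph [13]. Is it almost linear on each fixed graph of this kind? We have not been able to prove this. The subspace lattice of a projective plane seems to be the main obstacle, since we know no analogue there of the decomposition into routes.

## References

[1] M.A. Babenko and A.V. Karzanov, Min-cost multiflows in node-capacitated undirected networks, J. Comb. Optim. 24 (2012) 202–228.

[2] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, in: Proc. FOCS (2023); arXiv:2309.16629.

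[3] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans and M. Probst Gutenberg, Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow, in: Proc. STOC (2024); arXiv:2311.18295.

[4] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: Proc. FOCS (2022); arXiv:2203.00671.

[5] L. Chen and M. Ye, High-accuracy multicommodity flows via iterative refinement, arXiv:2304.11252.

[6] V. Chepoi, A multifacility location problem on median spaces, Discrete Appl. Math. 64 (1996) 1–29.

[7] P.M. Dearing, R.L. Francis and T.J. Lowe, Convex location problems on tree networks, Oper. Res. 24 (1976) 628–642.

[8] M. Ding, R. Kyng and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, in: Proc. ICALP (2022); arXiv:2201.11587.

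[9] A. Edalat and R. Heckmann, A computational model for metric spaces, Theoret. Comput. Sci. 193 (1998) 53–73.

[10] E. Erkut, R.L. Francis, T.J. Lowe and A. Tamir, Equivalent mathematical programming formulations of monotonic tree network location problems, Oper. Res. 37 (1989) 447–461.

[11] R.L. Francis, T.J. Lowe and H.D. Ratliff, Distance constraints for tree network multifacility location problems, Oper. Res. 26 (1978) 570–596.

[12] H. Hirai, Half-integrality of node-capacitated multiflows and tree-shaped facility locations on trees, Math. Program. 137 (2013) 503–530.

[13] H. Hirai, Discrete convexity and polynomial solvability in minimum 0-extension problems, Math. Program. 155 (2016) 1–55.

[14] H. Hirai, Discrete convex functions on graphs and their algorithmic applications, arXiv:1706.09106.

[15] D.S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, Math. Program. 62 (1993) 69–83.

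[16] T.C. Hu, Multi-commodity network flows, Oper. Res. 11 (1963) 344–360.

[17] A.V. Karzanov, Minimum 0-extensions of graph metrics, European J. Combin. 19 (1998) 71–101.

[18] A.V. Karzanov, A combinatorial algorithm for the minimum $(2,r)$-metric problem and some generalizations, Combinatorica 18 (1998) 549–568.

[19] J. Li and D. Panigrahi, Deterministic min-cut in poly-logarithmic max-flows, in: Proc. FOCS (2020); arXiv:2111.02008.

[20] J.C. Picard and H.D. Ratliff, A cut approach to the rectilinear distance facility location problem, Oper. Res. 26 (1978) 422–434.
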